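\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\lambda}
\newcommand{\inP}{\xrightarrow{\,P\,}}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mC}{\mathbf C}
\newcommand{\mD}{\mathbf D}
\newcommand{\mF}{\mathbf F}
\newcommand{\mG}{\mathbf G}
\newcommand{\mH}{\mathbf H}
\newcommand{\mI}{\mathbf I}
\newcommand{\mJ}{\mathbf J}
\newcommand{\mP}{\mathbf P}
\newcommand{\mQ}{\mathbf Q}
\newcommand{\mR}{\mathbf R}
\newcommand{\mS}{\mathbf S}
\newcommand{\mT}{\mathbf T}
\newcommand{\mU}{\mathbf U}
\newcommand{\mV}{\mathbf V}
\newcommand{\mW}{\mathbf W}
\newcommand{\mX}{\mathbf X}
\newcommand{\mY}{\mathbf Y}
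\newcommand{\mZ}{\mathbf Z}

\title[A fourth moment theorem for Gaussian matrices]{A fourth moment theorem for proper complex Gaussian matrices and Wigner's law under dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mC$ be a centered complex Gaussian matrix whose law is invariant under multiplication by a phase and whose covariance is otherwise arbitrary. We show that $\mC\mC^*$ obeys the Marchenko--Pastur law as soon as the first four moments of its mean spectral measure converge to those of that law. Three moments are not enough, and for real Gaussian matrices no finite number is enough. We deduce that independent copies of a centered Hermitian Gaussian matrix give the same limiting spectral laws as Wigner blocks in all block-matrices if and only if one particular $2\times2$ block-matrix obeys the semicircle law. We also obtain a necessary and sufficient counting condition for Wigner's theorem to hold for a symmetric patterned matrix, when the letters are i.i.d.\ with mean zero and variance one and are repeated a bounded number of times in each row.
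\end{abstract}

\maketitle

\section{Preliminaries and main results}\label{sec1}

We write $\Tr$ for the trace, $\tr_n=\frac1n\Tr$, and $\|\mA\|$ for the operator norm. For an $n\times n$ matrix, $\|\mA\|_2^2=\tr_n(\mA^*\mA)$. The spectral measure $\mu_\mA$ of a Hermitian matrix puts mass $1/n$ at each of its $n$ eigenvalues. The notation $\mu_n\inP\mu$ stands for weak convergence in probability. The dimension $n$ may tend to infinity along any sequence.

Let $\gamma$ be the semicircle law of variance one. Let $\nu_\la$ be the Marchenko--Pastur law of mean one and ratio $\la$, and let $\beta_k$ be its $k^{th}$ moment, so that
$$\beta_1=1,\quad \beta_2=1+\la,\quad \beta_3=1+3\la+\la^2,\quad \beta_4=1+6\la+6\la^2+\la^3 .$$

\begin{defn}
A \emph{Hermitian Gaussian matrix} is a finite sum $\mX=\sum_i g_i\mA_i$, where the $\mA_i$ are non-random Hermitian matrices and the $g_i$ are independent standard real Gaussians. A \emph{proper Gaussian matrix} is a finite sum $\mC=\sum_i\zeta_i\mA_i$, where the $\mA_i$ are arbitrary non-random $p\times n$ matrices and the $\zeta_i$ are independent standard complex Gaussians.
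\end{defn}

Every centered Hermitian matrix with jointly Gaussian entries is of the first kind. Every centered Gaussian matrix for which $e^{\mathrm i\theta}\mC$ has the law of $\mC$ for all $\theta$ is of the second kind. No independence of the entries is assumed. We put
$$M_k(\mC):=E\tr_p(\mC\mC^*)^k .$$
A sequence $\{\mC_n\}$ of random matrices, Hermitian or not, is called \emph{bounded} if $\|E\mC_n\mC_n^*\|$ and $\|E\mC_n^*\mC_n\|$ are bounded in $n$. Our main result is the following.

\begin{thm}[\textbf{Fourth Moment Theorem}]\label{T1}
Let $\mC_n$ be proper Gaussian $p\times n$ matrices with $p/n\to\la\in(0,\infty)$. If
\begin{equation}\label{four}
M_k(\mC_n)\to\beta_k\qquad\text{for } k=1,2,3,4,
\end{equation}
then $\mu_{\mC_n\mC_n^*}\inP\nu_\la$.

Conversely, if $E\mu_{\mC_n\mC_n^*}\to\nu_\la$ weakly, then there are non-random orthogonal projections $\mP_n,\mQ_n$ of corank $o(n)$ such that $\mP_n\mC_n\mQ_n$ satisfies \eqref{four}. If $\{\mC_n\}$ is bounded, no projections are needed.
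\end{thm}

A perturbation of rank $o(n)$ does not change the limiting spectral measure. So Theorem \ref{T1} characterizes the proper Gaussian matrices that obey the Marchenko--Pastur law. The quantity behind it is introduced next. Throughout, $\mX(1),\mX(2),\dots$ are independent copies of $\mX$.

\begin{defn}\label{kappa}
For a centered Hermitian $n\times n$ random matrix $\mX$ with square integrable entries, let $\mS(\mX):=E\mX^2$ and
$$\kappa(\mX):=E\tr_n\big(\mX(1)\mX(2)\mX(3)\mX(1)\mX(4)\mX(3)\mX(2)\mX(4)\big).$$
\end{defn}

Each copy occurs twice, so $\kappa(\mX)$ depends only on the covariances of the entries. We will see that $\kappa(\mX)\geq0$.

Oraby \cite{Oraby} proved that a fixed symmetric block-structure, filled with independent Wigner matrices with finite fourth moments, has a non-random limiting spectral measure. If the $0$--$1$ matrix $\mB_l$ marks the positions of the $l^{th}$ letter and the variances are one, the limit is the law of $\sum_l\mB_l\otimes\mathbf s_l$, where $\mathbf s_1,\mathbf s_2,\dots$ are free standard semicircular variables in a noncommutative probability space $(\mathcal A,\tau)$. The next theorem determines all the Gaussian matrices whose independent copies can be used in place of the Wigner blocks.

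\begin{thm}[\textbf{Block Test}]\label{T2}
For Hermitian Gaussian $n\times n$ matrices $\mX_n$ the following are equivalent.
\begin{enumerate}
\item[(a)] For all $h,k$ and all Hermitian $k\times k$ matrices $\mB_1,\dots,\mB_h$, the spectral measure of $\sum_l\mB_l\otimes\mX_n(l)$ converges in probability to the law of $\sum_l\mB_l\otimes\mathbf s_l$.
\item[(b)] The spectral measure of
$$\frac1{\sqrt2}\begin{bmatrix}\mX_n(1)&\mX_n(2)\\ \mX_n(2)&-\mX_n(1)\end{bmatrix}$$
converges in probability to $\gamma$.
\item[(c)] The spectral measures of $\mX_n$ and of the reverse circulant block-matrix
$$\frac1{\sqrt3}\begin{bmatrix}\mX_n(1)&\mX_n(2)&\mX_n(3)\\ \mX_n(2)&\mX_n(3)&\mX_n(1)\\ \mX_n(3)&\mX_n(1)&\mX_n(2)\end{bmatrix}$$
both converge in probability to $\gamma$.
\item[(d)] There are non-random orthogonal projections $\mP_n$ of corank $o(n)$ such that $\mY_n=\mP_n\mX_n\mP_n$ is a bounded sequence with $\|\mS(\mY_n)-\mI\|_2\to0$ and $\kappa(\mY_n)\to0$.
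\end{enumerate}
If $\{\mX_n\}$ is bounded, these conditions are equivalent to
\begin{equation}\label{crit}
\|\mS(\mX_n)-\mI\|_2\to0\qquad\text{and}\qquad\kappa(\mX_n)\to0 ,
\end{equation}
and also to asymptotic freeness in the following form: for every $h$ and every noncommutative polynomial $f$,
\begin{equation}\label{free}
\tr_n f(\mX_n(1),\dots,\mX_n(h))\to\tau(f(\mathbf s_1,\dots,\mathbf s_h))\quad\text{in probability.}
\end{equation}
\end{thm}

In particular, for a bounded sequence, \eqref{free} with $h=2$ implies \eqref{free} for all $h$. The semicircle law for $\mX_n$ alone does not imply (a); see Section \ref{sec3}. The situation is different when no two entries are negatively correlated.

\begin{thm}[\textbf{Eighth Moment Theorem}]\label{T3}
Let $\mX_n=(X_{xy})$ be centered real symmetric Gaussian matrices such that $E(X_{xy}X_{zw})\geq0$ for all $x,y,z,w$ and $\sum_yEX_{xy}^2=1$ for all $x$. Then $E\tr_n\mX_n^8\geq14$. If
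$$E\tr_n\mX_n^8\to14,$$
then $\mu_{\mX_n}\inP\gamma$, and {\rm(a)--(d)} hold. Conversely, if $\{\mX_n\}$ is bounded and $\mu_{\mX_n}\inP\gamma$, then $E\tr_n\mX_n^8\to14$.
\end{thm}

Under an exact normalization there is also a dimension-free rate in the Kolmogorov distance $d_K$. We have not tried to optimize the exponent.

\begin{thm}\label{T4}
There is an absolute constant $K$ with the following properties. If $\mX$ is Hermitian Gaussian and $E\mX^2=\mI$, then
$$E\,d_K(\mu_\mX,\gamma)\leq K\kappa(\mX)^{1/36}.$$
If $\mC$ is square and proper Gaussian, and $E\mC\mC^*=E\mC^*\mC=\mI$, then $\delta:=M_4(\mC)-8M_3(\mC)+26$ is nonnegative and
$$E\,d_K(\mu_{\mC\mC^*},\nu_1)\leq K\delta^{1/36}.$$
\end{thm}

The four theorems are proved in Section \ref{sec2}.

How much dependence Wigner's theorem tolerates is a question of Bai \cite[p.~626]{Bai99}. The examples of Anderson and Zeitouni \cite{AZ} and of Oraby \cite{Oraby} show that dependence of finite range can already destroy it. Schenker and Schulz-Baldes \cite{SSB} gave sufficient conditions, which were carried over to sample covariance matrices in \cite{HS}. For Gaussian matrices with arbitrary covariance, Tropp \cite{Tropp} introduced the idea of controlling all crossing terms by a single parameter. Bandeira, Boedihardjo and van Handel \cite{BBvH} developed it into a general theory. They obtain asymptotic freeness when $E\mX_n^2=\mI$ and the norm $v(\mX_n)^2$ of the covariance matrix of the entries tends to zero. Brailovskaya and van Handel \cite{BvH} extended this theory to sums of independent matrices. These conditions are not necessary. The necessary and sufficient conditions that we know of keep a good deal of independence, for instance of the entries \cite{Chin} or of the columns \cite{Yaskov}. L\"owe \cite{Lowe} used the positivity of crossing terms to show that correlated diagonals can destroy the semicircle law.

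We will write $\kappa(\mX)$ as the fourth power of a Schatten norm of the block-matrix $(\mA_j\mA_i)_{i,j}$. This matrix appears whenever $\mX$ is expressed through creation and annihilation operators. That representation was recently used for norm bounds in \cite{BKNPW}, and we use it for Theorem \ref{T4}. We claim no novelty for the matrix itself. Our point is that, when $\mS(\mX)$ is bounded and close to $\mI$, its Schatten $4$-norm is the exact obstruction to freeness, and that this norm can be read off a spectral measure. The name of Theorem \ref{T1} is borrowed from the theorem of Nualart and Peccati \cite{NP} on Wiener chaos and its free version \cite{KNPS}. The mechanism is closer to the way in which $4$-cycles force a graph to be quasi-random \cite{CGW}.

We now return to Bai's question for entries that are not Gaussian.

\begin{defn}\label{structured}
A Hermitian random matrix $\mX=\frac1{\sqrt n}(\xi_{xy})_{x,y=1}^n$ with $E\xi_{xy}=0$ and $E|\xi_{xy}|^2=1$ is \emph{$\Delta$-structured} if its cells can be partitioned into classes so that $(x,y)$ and $(y,x)$ lie in the same class, no class has more than $\Delta$ cells in a row, and the families of entries belonging to the different classes are independent. Inside a class the dependence is arbitrary.
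\end{defn}

This is the model of \cite{SSB} with their condition (C2), but without their conditions (C1) and (C3).

\begin{cor}\label{C1}
Let $\mX_n$ be $\Delta$-structured for a fixed $\Delta$, and let the variables $|\xi_{xy}|^2$ be uniformly integrable over $n,x,y$. Then each of {\rm(a)}, {\rm(b)} and {\rm(c)} is equivalent to \eqref{crit}. If moreover the entries are real and nonnegatively correlated, then $\mu_{\mX_n}\inP\gamma$ if and only if \eqref{crit} holds.
\end{cor}

The proof is in Section \ref{secC1}. The main case is that of patterned matrices (\emph{cf.} \cite{Bose}). Let $L_n$ be a symmetric $n\times n$ array of letters, and let
\begin{equation}\label{pattern}
\mX_n=\frac1{\sqrt n}\big(\xi_{L_n(x,y)}\big)_{x,y=1}^n ,
\end{equation}
where the $\xi_a$ are i.i.d.\ real variables with a fixed law of mean zero and variance one. Let $r_n(x,z)$ be the number of places in which rows $x$ and $z$ of $L_n$ agree. Let $w_n$ be the number of tuples $(x_1,\dots,x_8)$ for which the word
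$$L_n(x_1,x_2)\,L_n(x_2,x_3)\cdots L_n(x_8,x_1)$$
has the form $abcadcbd$, the four letters being not necessarily distinct.

When $L_n$ is a Latin square, we identify a letter $a$ with the involution that sends $x$ to the $y$ with $L_n(x,y)=a$. In that case, let $q_n$ be the number of tuples $(a,d,a',d',x,y)$ such that the permutations $da$ and $d'a'$ agree at both $x$ and $y$. Thus $q_n$ counts the ordered pairs of possibly degenerate rectangles in $L_n$ with the same letters at corresponding corners, and $q_n\leq n^5$.

\begin{cor}\label{C2}
Suppose that no letter occurs more than $\Delta$ times in a row of $L_n$, where $\Delta$ is fixed. Then the matrices \eqref{pattern} satisfy $\mu_{\mX_n}\inP\gamma$ if and only if
$$\sum_{x\neq z}r_n(x,z)^2=o(n^3)\qquad\text{and}\qquad w_n=o(n^5).$$
In particular, $\mu_{\mX_n}\inP\gamma$ for all symmetric Latin squares with $q_n=o(n^5)$.
\end{cor}

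\begin{proof}
The entries of $\mS(\mX_n)$ are $r_n(x,z)/n$, and $\kappa(\mX_n)=w_n/n^5$. So the first statement follows from Corollary \ref{C1}.

For a Latin square $\mS(\mX_n)=\mI$. Put $u=da$ and $v=bc$. The permutation $abcadcbd$ is conjugate to $uvu^{-1}v^{-1}$. Hence $\kappa=\kappa(\mX_n)$ is the probability that $uv(x)=vu(x)$ for independent uniform $a,b,c,d,x$.

Fix $b,c,x$ and put $y=v(x)$. Let $T$ be the number of pairs $(a,d)$ with $u(y)=v(u(x))$, and sort these pairs into $n$ groups by the value of $u(x)$. Two pairs in one group give permutations that agree at $x$ and at $y$. By the Cauchy--Schwarz inequality this produces at least $T^2/n$ tuples $(a,d,a',d')$. When $b,c,x$ are uniform, $(x,y)$ is uniform and $T$ has mean $\kappa n^2$. Therefore $q_n/n^2\geq\kappa^2n^3$, and $q_n=o(n^5)$ forces $\kappa\to0$.
\end{proof}

So Wigner's theorem can fail for such a pattern in only two ways. The example of \cite{Oraby} fails in the first way: with $k\times k$ symmetric circulant blocks and $k\geq3$ odd, $\|\mS-\mI\|_2^2=(k-1)/k^2$. The reverse circulant pattern $L_n(x,y)=x+y \bmod n$ fails in the second way, with $\kappa=1$. A symmetric Latin square can fail only if $q_n$ is of the maximal order $n^5$ along a subsequence. Gowers and Long \cite{GL} have shown that such squares contain a large part with an approximate group structure.

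Here is an explicit example in the other direction. Define a symmetric Latin square on $\mathbb Z_5\cup\{\infty\}$ by putting $\infty$ on the diagonal, $L(x,y)=x+y$ for distinct $x,y\in\mathbb Z_5$, and $L(x,\infty)=2x$ for $x\in\mathbb Z_5$. The letter $\infty$ is the identity permutation. If $\kappa$ were $1$, all the letters would commute and would generate a transitive $2$-group on six points, which is impossible. Since $\kappa$ is multiplicative under direct products of Latin squares, the direct powers of $L$ satisfy Wigner's theorem. They have order $n=6^j$ and contain exactly $n$ independent variables. Condition (C1) of \cite{SSB} fails for them, and $v(\mX_n)=1$. A randomized construction with $n$ independent variables was given in \cite{BT}, in response to a question of Bose.

\section{Proofs}\label{sec2}

We begin with some facts about a Hermitian Gaussian matrix $\mX=\sum_ig_i\mA_i$ of order $N$. Write $\tr=\tr_N$, $\mS=\mS(\mX)=\sum_i\mA_i^2$ and $\kappa=\kappa(\mX)$. For any rectangular array $\mF$ of $N\times N$ blocks put $\|\mF\|_q=(\frac1N\Tr|\mF|^q)^{1/q}$. The normalization is by $N$ whatever the number of blocks. If $\mF$ is a single row or column of blocks, then $\|\mF\|_q\leq\|\mF\|$. The letter $K$ denotes constants that do not depend on the dimension.

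We will use three standard inequalities.
\begin{enumerate}
\item H\"older's inequality: $|\frac1N\Tr(\mF_1\cdots\mF_j)|\leq\prod_l\|\mF_l\|_{q_l}$ when $\sum_l1/q_l=1$.
\item The noncommutative Khintchine inequality \cite{Buchholz}:
\begin{equation}\label{nck}
E\tr\mX^{2k}\leq(2k-1)!!\,\|\mS\|^k .
\end{equation}
With H\"older's inequality it bounds $E\|\mW\|_q^q$, for any product $\mW$ of copies of $\mX$, in terms of $q$, $\|\mS\|$ and the number of factors.
\item The rank inequalities \cite[Theorems A.43 and A.44]{BS}. For Hermitian matrices of order $N$, $d_K(\mu_\mA,\mu_\mB)\leq\operatorname{rank}(\mA-\mB)/N$. For $p\times n$ matrices, $d_K(\mu_{\mA\mA^*},\mu_{\mB\mB^*})\leq\operatorname{rank}(\mA-\mB)/p$.
\end{enumerate}

Let $\pi$ be a pairing of $\{1,\dots,2k\}$. Attach an independent copy of $\mX$ to each pair. Let $\mX_\pi$ be the product of $2k$ factors whose $j^{th}$ factor is the copy attached to the pair containing $j$, and put $t(\pi)=E\tr\mX_\pi$. Wick's formula reads
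\begin{equation}\label{wick}
E\big(\mX(l_1)\cdots\mX(l_{2k})\big)=\sum_{\pi:\ l_a=l_b\text{ for all }\{a,b\}\in\pi}E\mX_\pi ,
\end{equation}
and products of odd length have mean zero. The moment $\tau(\mathbf s_{l_1}\cdots\mathbf s_{l_{2k}})$ is the number of non-crossing pairings in the same sum. Note that $\kappa=t(\pi_8)$, where
$$\pi_8=\{\{1,4\},\{2,7\},\{3,6\},\{5,8\}\}.$$

A \emph{short pair} is a pair $\{j,j+1\}$. A \emph{tight crossing} consists of two pairs $\{a,j+1\}$ and $\{j,b\}$ with $a<j$ and $j+1<b$. Taking $j+1$ to be the first point that closes a pair, we see that
\begin{equation}\label{dich}
\text{every nonempty pairing has a short pair or a tight crossing.}
\end{equation}
Deleting a short pair changes neither the parity of the remaining points nor whether the pairing is crossing.

\begin{lem}\label{L1}
Let $\mZ$ be the block-matrix with blocks $\mZ_{ij}=\mA_j\mA_i$. Then $\mZ$ is Hermitian and $\kappa=\|\mZ\|_4^4$. Moreover, for every $N\times N$ matrix $\mW$,
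\begin{equation}\label{gram}
\sum_i|\tr(\mA_i\mW)|^2\leq\kappa^{1/4}\|\mW\|_2^2 .
\end{equation}
\end{lem}

\begin{proof}
We have $\mZ_{ji}^*=\mZ_{ij}$ and
$$\frac1N\Tr\mZ^4=\sum_{i,j,k,l}\tr(\mA_j\mA_i\,\mA_k\mA_j\,\mA_l\mA_k\,\mA_i\mA_l)=t(\pi_8).$$
Let $u$ be a real unit vector and $\mB=\sum_iu_i\mA_i$. Then $\mB^2=(u\otimes\mI)^*\mZ(u\otimes\mI)$ is a compression of $\mZ$, so $\tr\mB^2\leq\|\mB^2\|_4\leq\|\mZ\|_4$. Thus the real Gram matrix $(\tr(\mA_i\mA_j))_{i,j}$ has norm at most $\kappa^{1/4}$, which is \eqref{gram}.
\end{proof}

\begin{lem}\label{L2}
If $\pi$ has a tight crossing and $\mT$ is non-random with $\|\mT\|\leq1$, then
$$|E\tr(\mT\mX_\pi)|\leq K\kappa^{1/4}.$$
For every product $\mW$ of copies of $\mX$, $\Var(\tr\mW)\leq K\kappa^{1/4}$. The constants depend only on the number of factors and on an upper bound for $\|\mS\|$.
\end{lem}

\begin{proof}
Integrating out the two copies that form the tight crossing gives
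$$E\tr(\mT\mX_\pi)=E\sum_{i,j}\tr\big(\mT\mV_1\mA_i\mV_2\cdot\mA_j\mA_i\cdot\mV_3\mA_j\mV_4\big)=E\tr(\mR\mZ\mF).$$
Here $\mV_1,\dots,\mV_4$ are products of the other copies, $\mR$ is the row with blocks $\mT\mV_1\mA_i\mV_2$, and $\mF$ is the column with blocks $\mV_3\mA_j\mV_4$. By H\"older's inequality,
$$|\tr(\mR\mZ\mF)|\leq\|\mR\|_2\,\|\mZ\|_4\,\|\mF\|_4 .$$
Let $E'$ be the expectation over a fresh copy $\mX'$. Then $\|\mR\|_2^2\leq E'\|\mV_1\mX'\mV_2\|_2^2$, and by convexity
$$\|\mF\|_4^4=\tr\big(E'|\mV_3\mX'\mV_4|^2\big)^2\leq E'\|\mV_3\mX'\mV_4\|_4^4 .$$
Both have bounded expectation by \eqref{nck}. Since $\mZ$ is non-random, the first claim follows from Lemma \ref{L1}.

The derivative of $\tr\mW$ with respect to the $i^{th}$ Gaussian variable of $\mX(l)$ is $\tr(\mA_i\mW_l)$, where $\mW_l$ is a sum of products of copies and does not depend on $i$. The Gaussian Poincar\'e inequality, \eqref{gram} and \eqref{nck} give the second claim.
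\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We drop the index $n$. Put $N=p+n$ and
$$\mH=\begin{bmatrix}0&\mC\\ \mC^*&0\end{bmatrix},\qquad \mJ_1=\begin{bmatrix}\mI_p&0\\0&0\end{bmatrix},\qquad \mJ_2=\begin{bmatrix}0&0\\0&\mI_n\end{bmatrix}.$$
Then $\mH$ is Hermitian Gaussian, $\mJ_1\mH=\mH\mJ_2$, $\mJ_2\mH=\mH\mJ_1$, and $\mS(\mH)=E\mC\mC^*\oplus E\mC^*\mC$. For $\alpha=1,2$ let
$$t_\alpha(\pi)=\frac1pE\Tr(\mJ_\alpha\mH_\pi).$$
Call $\pi$ \emph{alternating} if each of its pairs joins an odd point to an even one. There are $k!$ alternating pairings of $2k$ points, and they include all the non-crossing ones. In $t_1(\pi)$ the odd factors are copies of $\mC$ and the even factors are their adjoints. Each copy may be multiplied by its own phase, so $t_1(\pi)=0$ unless $\pi$ is alternating. By \eqref{wick},
\begin{equation}\label{alt}
M_k(\mC)=\sum_{\pi\text{ alternating}}t_1(\pi).
\end{equation}
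In particular $pM_2=\Tr\mS(\mH)^2$, while $pM_1=\Tr(\mS(\mH)\mJ_\alpha)$ for both $\alpha$. Hence
\begin{equation}\label{iso}
\frac1p\Tr\big(\mS(\mH)-\mJ_1-\la\mJ_2\big)^2=M_2-2(1+\la)M_1+1+\la^2\frac np .
\end{equation}
The right side tends to zero if $M_1\to\beta_1$ and $M_2\to\beta_2$.

\begin{lem}\label{L3}
For a bounded sequence of proper Gaussian matrices with $p/n\to\la$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mu_{\mC\mC^*}\inP\nu_\la$.
\item[(ii)] $E\mu_{\mC\mC^*}\to\nu_\la$ weakly.
\item[(iii)] $M_k\to\beta_k$ for $k\leq3$, and $\limsup M_4\leq\beta_4$.
\item[(iv)] $\|\mS(\mH)-\mJ_1-\la\mJ_2\|_2\to0$ and $\kappa(\mH)\to0$.
\end{enumerate}
They imply that $M_k\to\beta_k$ for all $k$.
\end{lem}

\begin{proof}
Clearly (i) implies (ii). By \eqref{nck} every $M_k$ is bounded. So (ii) implies the convergence of all the moments, and hence (iii).

Suppose now that the first half of (iv) holds. By \eqref{iso}, this is the case under (iii). Let $\pi'$ be obtained from $\pi$ by deleting a short pair $\{j,j+1\}$. Integrating out the copy attached to this pair inserts $\mS(\mH)$ in the product. By the Cauchy--Schwarz inequality and \eqref{nck}, we may replace it by $\mJ_1+\la\mJ_2$ with an error $o(1)$. Moving $\mJ_\alpha$ through the first $j-1$ factors, we get
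\begin{equation}\label{rec}
t_\alpha(\pi)=c\,t_\alpha(\pi')+o(1),\qquad c=\begin{cases}1,&j+\alpha\text{ even},\\ \la,&j+\alpha\text{ odd}.\end{cases}
\end{equation}
So $t_1(\pi)\to\la^{e(\pi)}$ for non-crossing $\pi$, where $e(\pi)$ is the number of pairs whose smaller point is even. The sum of $\la^{e(\pi)}$ over the non-crossing pairings of $2k$ points is
$$\sum_{e=0}^{k-1}\frac1{e+1}\binom ke\binom{k-1}e\la^e=\beta_k .$$
This is the usual count in the moment proof of the Marchenko--Pastur law (\emph{cf.} \cite[Section 3.1]{BS}). Therefore
\begin{equation}\label{excess}
M_k=\beta_k+\sum_{\pi\text{ alternating and crossing}}t_1(\pi)+o(1).
\end{equation}

Assume (iv). Induction on the number of pairs, using \eqref{dich}, \eqref{rec} and Lemma \ref{L2}, shows that $t_1(\pi)\to0$ for every crossing $\pi$. Thus $M_k\to\beta_k$ for all $k$. By Lemma \ref{L2}, the variance of $\tr_p(\mC\mC^*)^k=\frac N{2p}\tr\mH^{2k}$ tends to zero. The method of moments gives (i).

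Finally assume (iii). We must show that $\kappa(\mH)\to0$. If $\hat\pi$ is the cyclic rotation of $\pi$ by one step, then cyclicity of the trace gives
\begin{equation}\label{rot}
t_1(\hat\pi)=t_2(\pi),\qquad t_2(\hat\pi)=t_1(\pi).
\end{equation}
Five of the six alternating pairings of six points are non-crossing. The sixth is $\pi_6=\{\{1,4\},\{2,5\},\{3,6\}\}$, and it is invariant under rotation. By \eqref{excess} and \eqref{rot},
\begin{equation}\label{third}
t_1(\pi_6)=t_2(\pi_6)=M_3-\beta_3+o(1)\to0 .
\end{equation}

Now consider the $24$ alternating pairings of eight points, $14$ of which are non-crossing. If no pair joins two cyclic neighbors, then every pair joins points at cyclic distance $3$. The graph of these distances is an $8$-cycle, so there are exactly two such pairings, namely $\pi_8$ and $\hat\pi_8$. By \eqref{rot} they contribute
$$t_1(\pi_8)+t_2(\pi_8)=\frac Np\,\kappa(\mH).$$
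Each of the other eight crossing pairings has a short pair, after a rotation if necessary. Deleting it leaves $\pi_6$. By \eqref{rec}, \eqref{rot} and \eqref{third}, these eight terms tend to zero. Thus
$$M_4=\beta_4+\frac Np\,\kappa(\mH)+o(1).$$
Since $\kappa(\mH)\geq0$ by Lemma \ref{L1}, condition (iii) forces $\kappa(\mH)\to0$.
\end{proof}

The next lemma will remove the boundedness assumption from the converse. It plays the role of a lower noncommutative Khintchine inequality (\emph{cf.} \cite{PR}). We will repeatedly use the following remark. If $\mP'\leq\mP$ and $\mQ'\leq\mQ$ are orthogonal projections, then
\begin{equation}\label{mono}
E(\mP'\mC\mQ')(\mP'\mC\mQ')^*\leq\mP'\big[E(\mP\mC\mQ)(\mP\mC\mQ)^*\big]\mP',
\end{equation}
and similarly for the product in the other order.

\begin{lem}\label{L4}
Let $\mC$ be a sequence of proper Gaussian matrices with $p/n\to\la$. Suppose that $E\mu_{\mC\mC^*}((s,\infty))\to0$ for some $s>0$. Then there are non-random orthogonal projections $\mP,\mQ$ of corank $o(n)$ such that $\mP\mC\mQ$ is a bounded sequence.
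\end{lem}

\begin{proof}
Write $\mC=\sum_i\zeta_i\mA_i$, $\mR=(s+\mC\mC^*)^{-1}$ and $\widetilde\mR=(s+\mC^*\mC)^{-1}$. Then
$$\frac{\partial}{\partial\bar\zeta_i}(\mC^*\mR)=(\mI-\mC^*\mR\mC)\mA_i^*\mR=s\widetilde\mR\mA_i^*\mR .$$
The integration by parts formula $E(\zeta_if)=E(\partial f/\partial\bar\zeta_i)$ therefore gives
$$s\sum_iE\Tr(\mA_i\widetilde\mR\mA_i^*\mR)=E\Tr(\mC\mC^*\mR)\leq p .$$
Let $\mP_0$ and $\mQ_0$ be the spectral projections of $\mC\mC^*$ and $\mC^*\mC$ for $[0,s]$. Their common corank has mean $o(n)$. Since $\mP_0\leq2s\mR$ and $\mQ_0\leq2s\widetilde\mR$, the sum $\sum_i\Tr(\mA_i\mQ_0\mA_i^*\mP_0)$ has mean at most $4sp$. By Markov's inequality there is a realization for which the corank is $o(n)$ and this sum is at most $12sp$. We fix it and regard $\mP_0,\mQ_0$ as non-random from now on. Then $\mD_0=\mP_0\mC\mQ_0$ satisfies $E\Tr(\mD_0\mD_0^*)\leq12sp$.

Fix $\epsilon>0$. Remove from the ranges of $\mP_0$ and $\mQ_0$ the eigenspaces of $E\mD_0\mD_0^*$ and $E\mD_0^*\mD_0$, respectively, with eigenvalues above $12s/\epsilon$. At most $\epsilon p$ dimensions are lost on each side. By \eqref{mono}, the resulting compression $\mD$ of $\mC$ is a bounded sequence, so every $M_k(\mD)$ is bounded in $n$.

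The ordered singular values of $\mD$ are at most those of $\mC$. So $E\mu_{\mD\mD^*}((s,\infty))\to0$, and hence $\limsup M_k(\mD)\leq s^k$ for all $k$. By Jensen's inequality, $\Tr(E\mD\mD^*)^k$ and $\Tr(E\mD^*\mD)^k$ are at most $pM_k(\mD)$. Each of these two matrices therefore has at most $(2^{-k}+o(1))p$ eigenvalues above $2s$. As $k$ is arbitrary, this number is $o(n)$. Remove these eigenspaces too.

We now have projections of corank at most $\epsilon p+o(n)$ for which both expectations have norm at most $2s$. This bound does not depend on $\epsilon$, so it remains to let $\epsilon$ tend to zero slowly enough with $n$.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{T1}]
Assume \eqref{four}. Let $\mP$ be the spectral projection of $E\mC\mC^*$ for $[0,2]$, and let $\mQ$ be that of $E\mC^*\mC$ for $[0,2\la]$. By \eqref{iso} they have corank $o(n)$, and by \eqref{mono} the sequence $\mD=\mP\mC\mQ$ is bounded. Comparing singular values gives $M_4(\mD)\leq M_4(\mC)$.

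The measures $E\mu_{\mD\mD^*}$ and $E\mu_{\mC\mC^*}$ thus have bounded fourth moments, and their Kolmogorov distance tends to zero by the rank inequality. Hence $M_k(\mD)-M_k(\mC)\to0$ for $k\leq3$. So $\mD$ satisfies (iii) of Lemma \ref{L3}, and $\mu_{\mD\mD^*}\inP\nu_\la$. The rank inequality transfers this limit to $\mC$.

For the converse, apply Lemma \ref{L4} with $s>(1+\sqrt\la)^2$, or take $\mP,\mQ$ to be identities if $\mC$ is already bounded. By the rank inequality the bounded sequence $\mP\mC\mQ$ satisfies (ii) of Lemma \ref{L3}. Hence it satisfies \eqref{four}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Suppose first that $\{\mX_n\}$ is bounded and satisfies \eqref{crit}. Deleting a short pair changes $t(\pi)$ by at most $K\|\mS-\mI\|_2$. So \eqref{dich}, Lemma \ref{L2} and induction show that $t(\pi)$ tends to $1$ if $\pi$ is non-crossing and to $0$ otherwise. Wick's formula and the variance bound of Lemma \ref{L2} give \eqref{free}. Every moment of the spectral measure of $\sum_l\mB_l\otimes\mX_n(l)$ is the normalized trace of a fixed polynomial in the copies, and the limit law is compactly supported. So \eqref{free} implies (a), as in \cite{Oraby}. Applying all this to $\mY_n$ and using the rank inequality, we see that (d) implies (a).

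If $\sum_l\mB_l^2=\mI$, each non-crossing pairing contributes $1$ to the moments of $\sum_l\mB_l\otimes\mathbf s_l$, so this element has law $\gamma$. That is the case for all the matrices in (b) and (c). Thus (a) implies (b) and (c).

Now put
\begin{equation}\label{complexify}
\mC=\frac1{\sqrt2}\big(\mX(1)+\mathrm i\mX(2)\big)=\sum_i\zeta_i\mA_i .
\end{equation}
This is a square proper Gaussian matrix. Let $\mH$ be the associated Hermitian matrix. The measure $\mu_\mH$ is symmetric and its image under $x\mapsto x^2$ is $\mu_{\mC\mC^*}$. Likewise the image of $\gamma$ is $\nu_1$. Since the $\mA_i$ are Hermitian, $t_1(\pi)=t_2(\pi)=E\tr_n\mX_\pi$ for every alternating $\pi$. In particular
\begin{equation}\label{same}
\kappa(\mH)=\kappa(\mX),\qquad\text{and also}\qquad E\mC\mC^*=E\mC^*\mC=\mS(\mX).
\end{equation}

We claim that each of (b) and (c) implies $E\mu_\mH\to\gamma$. A unitary change of basis in $\mathbb C^2$ turns the matrix in (b) into $\mH$, which settles that case. The Fourier basis of $\mathbb C^3$ turns the block-matrix in (c) into
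$$\widehat\mX_0\oplus\begin{bmatrix}0&\widehat\mX_1\\ \widehat\mX_1^*&0\end{bmatrix},\qquad\text{where }\ \widehat\mX_j=\frac1{\sqrt3}\sum_{l=0}^2\omega^{-jl}\,\mX(l+1)$$
and $\omega$ is a primitive cube root of unity. Here $\widehat\mX_0$ has the law of $\mX$, and $\widehat\mX_1$ has the law of $\mC$. So the mean spectral measure of the block-matrix is $\frac13E\mu_\mX+\frac23E\mu_\mH$, and the claim follows.

It remains to derive (d) from $E\mu_{\mC\mC^*}\to\nu_1$. Take the two projections given by Lemma \ref{L4}, and let $\mP_n$ be the projection onto the intersection of their ranges. If $\{\mX_n\}$ is bounded, take $\mP_n=\mI$ instead. By \eqref{mono} and the rank inequality, $\mP_n\mC\mP_n$ is bounded and satisfies (ii) of Lemma \ref{L3}. Hence it satisfies (iv). But it is the matrix \eqref{complexify} built from $\mY_n=\mP_n\mX_n\mP_n$. By \eqref{same} we obtain (d), and \eqref{crit} in the bounded case. \qed

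\subsection{Proof of Theorem \ref{T3}}

Expanding the trace expresses $t(\pi)$ as a sum of products of covariances of entries, so $t(\pi)\geq0$. The matrix $\mS$ has ones on the diagonal and nonnegative entries elsewhere. Keeping only its diagonal shows that $t(\pi)\geq t(\pi')$ whenever $\pi'$ is obtained from $\pi$ by deleting a short pair.

Let $\chi(\pi)$ be $1$ if $\pi$ is non-crossing and $0$ otherwise. It follows that $t(\pi)\geq\chi(\pi)$ for all $\pi$. Summing over the pairings of eight points,
$$E\tr_n\mX_n^8-14=\sum_\pi\big(t(\pi)-\chi(\pi)\big)\geq0 .$$
If the left side tends to zero, then so does every term. A pairing $\pi'$ of fewer than eight points can be completed by short pairs to a pairing $\pi$ of eight points, and then
$$\chi(\pi')\leq t(\pi')\leq t(\pi)\to\chi(\pi)=\chi(\pi').$$
By \eqref{alt}, the matrix \eqref{complexify} satisfies \eqref{four} with $\la=1$. Theorem \ref{T1} gives (b), and Theorem \ref{T2} gives the rest. The converse holds because \eqref{nck} bounds the tenth moment of $E\mu_{\mX_n}$. \qed

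\subsection{Proof of Theorem \ref{T4}}

Let $\mS=\mI$. Then $\mZ\neq0$, and we may assume $0<\kappa\leq1$. Consider smooth matrix-valued functions of $(g_i)$ whose derivatives grow at most polynomially, with the inner product $\langle\mF,\mF'\rangle=E\tr(\mF^*\mF')$. Let $\nabla\mF$ be the column with blocks $\partial_i\mF$, and put
$$\Lambda\mF=\sum_i\mA_i\,\partial_i\mF .$$
By Gaussian integration by parts, $\Lambda^*\mF=\sum_i\mA_i(g_i-\partial_i)\mF=\mX\mF-\Lambda\mF$. The relation $\partial_i(g_j-\partial_j)=\delta_{ij}+(g_j-\partial_j)\partial_i$ gives
\begin{equation}\label{ccr}
\langle\mF,\Lambda\Lambda^*\mF'\rangle=\langle\mF,\mF'\rangle+\mathcal E(\mF,\mF'),\qquad\mathcal E(\mF,\mF'):=E\tr\big((\nabla\mF)^*\mZ\,\nabla\mF'\big).
\end{equation}
By H\"older's inequality, $|\mathcal E(\mF,\mF')|\leq\kappa^{1/4}\sup\|\nabla\mF\|\,\sup\|\nabla\mF'\|$.

Let $z=x+\mathrm iy$ with $0<y\leq1$. Put $\mG=(\mX-z)^{-1}$ and $m=\int(u-z)^{-1}\gamma(du)$. Then $m^2+zm+1=0$ and $|m|<1$. Taking imaginary parts in $m+1/m=-z$ gives $1-|m|^2\geq y|m|$, whence $1-|m|\geq y/4$. Define
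$$\mU=\mG+m\Lambda^*\mG-m\mI .$$
Since $\Lambda\mI=0$, we have $E\tr\mU=E\tr\mG-m$. Also $\Lambda+\Lambda^*$ is left multiplication by $\mX$, and $(1+m^2)\mG+m\mX\mG=m\mI$. So \eqref{ccr} yields
$$\langle\mU,\mU+m\Lambda\mU\rangle=m^2\mathcal E(\mU,\mG).$$
By \eqref{ccr} again,
$$|\langle\mU,\Lambda\mU\rangle|\leq\tfrac12\langle\Lambda^*\mU,\Lambda^*\mU\rangle+\tfrac12\langle\mU,\mU\rangle=\langle\mU,\mU\rangle+\tfrac12\mathcal E(\mU,\mU).$$
Therefore
\begin{equation}\label{energy}
(1-|m|)\langle\mU,\mU\rangle\leq|m|^2|\mathcal E(\mU,\mG)|+\tfrac12|m|\,|\mathcal E(\mU,\mU)| .
\end{equation}

Since $\partial_i\mG=-\mG\mA_i\mG$ and $\mS=\mI$, we have $\|\nabla\mG\|\leq y^{-2}$. The same formula gives $\mU=m(\eta(\mG)-m)\mG$, where $\eta(\mW)=\sum_i\mA_i\mW\mA_i$. The map $\eta$ is unital and completely positive, so applying it blockwise does not increase the norm of a column. Hence $\|\nabla\mU\|\leq3|m|y^{-3}$, and \eqref{energy} gives
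$$|E\tr\mG-m|^2\leq\langle\mU,\mU\rangle\leq30\,\kappa^{1/4}|m|^3y^{-7}.$$
The integral of $|m|^{3/2}$ over $x$ is bounded uniformly in $y$.

Next, the Poincar\'e inequality and \eqref{gram} give $\Var(\tr\mG)\leq\kappa^{1/4}E\tr|\mG|^4$. Since $E\tr\mX^2=1$,
$$\int_{\mathbb R}(E\tr|\mG|^4)^{1/2}dx\leq K\Big(\int_{\mathbb R}(1+x^2)E\tr|\mG|^4\,dx\Big)^{1/2}\leq Ky^{-3/2}.$$
Altogether $E\int|\tr\mG-m|\,dx\leq K\kappa^{1/8}y^{-7/2}$. As $\gamma$ has a bounded density, Bai's inequality \cite[Theorem 2.1]{Bai93} states that
$$d_K(\mu_\mX,\gamma)\leq K\Big(\int_{\mathbb R}|\tr\mG-m|\,dx+y\Big).$$
The choice $y=\kappa^{1/36}$ proves the first statement.

In the second statement $\mS(\mH)=\mI$, so \eqref{rec} holds with $c=1$ and without an error term. The enumeration in Lemma \ref{L3} becomes
$$M_3=5+t_1(\pi_6),\qquad M_4=14+8t_1(\pi_6)+2\kappa(\mH).$$
Thus $\delta=2\kappa(\mH)\geq0$. Since $d_K(\mu_{\mC\mC^*},\nu_1)\leq2d_K(\mu_\mH,\gamma)$, it remains to apply the first statement to $\mH$. \qed

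\subsection{Proof of Corollary \ref{C1}}\label{secC1}

Let $\widetilde\mX$ be the Hermitian Gaussian matrix whose real and imaginary parts have the same joint covariance as those of $\mX$. The two matrices have the same $\mS$ and the same $\kappa$. For every $x$,
$$\sum_z|S_{xz}|\leq\frac1n\sum_{y}\sum_z|E(\xi_{xy}\xi_{yz})|\leq\Delta ,$$
so $\widetilde\mX$ is a bounded sequence. By Theorems \ref{T2} and \ref{T3}, the corollary is true for $\widetilde\mX$.

Fix Hermitian $\mB_1,\dots,\mB_h$, a point $z$ of the upper half-plane and $w\in\mathbb C$. Let
$$\Phi(\mW)=|\tr_{kn}(\mW-z)^{-1}-w|^2 .$$
Convergence in probability of spectral measures to a given law is equivalent to that of their Stieltjes transforms at every $z$. So it is enough to prove that
\begin{equation}\label{lind}
E\Phi\Big(\sum_l\mB_l\otimes\mX(l)\Big)-E\Phi\Big(\sum_l\mB_l\otimes\widetilde\mX(l)\Big)\to0 .
\end{equation}
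We use Lindeberg's method, as in \cite{Chatterjee}.

Let $\mX'$ be obtained by replacing each $\xi_{xy}$ by $\xi_{xy}\mathbf 1_{(|\xi_{xy}|\leq c)}$ minus its mean. Take $(\widetilde\mX,\widetilde\mX')$ centered and jointly Gaussian, with the covariance of $(\mX,\mX')$. Then
$$E\|\widetilde\mX-\widetilde\mX'\|_2^2=E\|\mX-\mX'\|_2^2\leq\sup_{n,x,y}E\big(|\xi_{xy}|^2\mathbf 1_{(|\xi_{xy}|>c)}\big),$$
which tends to zero as $c\to\infty$. Since $\Phi$ is Lipschitz for $\|\cdot\|_2$, uniformly in $n$, it suffices to prove \eqref{lind} for $\mX'$ and $\widetilde\mX'$ with $c$ fixed.

Write $\mX'=\sum_a\mY_a$ and $\widetilde\mX'=\sum_a\widetilde\mY_a$, where the $a^{th}$ summand keeps the cells of the class $a$. In each sum the terms are independent, and $\mY_a$ and $\widetilde\mY_a$ have the same mean and covariance. For Hermitian $\mW,\mV$ and $j\leq3$, H\"older's inequality bounds the $j^{th}$ derivative of $\theta\mapsto\tr_{kn}(\mW+\theta\mV-z)^{-1}$ by $K\|\mV\|_3^j$. So the third derivative of $\theta\mapsto\Phi(\mW+\theta\mV)$ is bounded by $K\|\mV\|_3^3$. Exchanging the summands $\mB_l\otimes\mY_a(l)$ one at a time, we bound the difference in \eqref{lind} by
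$$K\sum_a\big(E\|\mY_a\|_3^3+E\|\widetilde\mY_a\|_3^3\big).$$
By K\"onig's edge coloring theorem, a class splits into $\Delta$ sets, each having at most one cell in any row or column. Hence $\Tr|\mY_a|^3\leq\Delta^2\sum_{x,y}|(\mY_a)_{xy}|^3$, and likewise for $\widetilde\mY_a$. The bound is therefore at most $K\Delta^2c^3n^{-1/2}$, which proves \eqref{lind}. \qed

\section{Concluding remarks}\label{sec3}

\begin{enumerate}
\item \emph{The numbers four and eight are optimal.} Let $\mG_1,\mG_2$ be independent $r\times r$ matrices with i.i.d.\ centered Gaussian entries of variance $1/r$, and let
$$\mC=\tfrac1{\sqrt2}(\mG_1\otimes\mI+\mI\otimes\mG_2).$$
This is a bounded sequence. Each $\mG_l$ converges to a circular variable as $r\to\infty$, and the trace factorizes over the tensor product. So in the limit only alternating pairings contribute to $M_k$. Each contributes $2^{-k}$ times the number of ways to color its pairs with two colors so that crossing pairs get different colors. This number is $0$ for $\pi_6$ and $2$ for $\pi_8$. The first four moments therefore tend to $1,2,5$ and $14+\frac14$, and the Marchenko--Pastur law fails. With proper complex entries, this shows that three moments are not enough in Theorem \ref{T1}. With real entries, $\mH$ satisfies the assumptions on the covariance in Theorem \ref{T3}, and in the limit it matches $\gamma$ in the first seven moments but not in the eighth.

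\item \emph{Properness in Theorem \ref{T1} and the sign condition in Theorem \ref{T3} cannot be dropped.} Let $\mV_1,\dots,\mV_r$ be anticommuting real symmetric involutions. The matrix $\mW=r^{-1/2}\sum_ig_i\mV_i$ has the eigenvalues $\pm(\frac1r\sum_ig_i^2)^{1/2}$ with equal multiplicities. For non-random real symmetric $\mD$ of bounded norm, $\mX=\mD\otimes\mW$ is a bounded sequence, and its limiting spectral measure can be any compactly supported symmetric law. One can also rotate $\mD$ so that $\mD^2$ has a constant diagonal. By Gaussian quadrature, any finite number of moments of $\gamma$ are shared by a finitely supported symmetric law. So no finite number of moments forces the semicircle law for $\mX$, or the Marchenko--Pastur law for $\mX\mX^T$. If the limit is chosen to be $\gamma$ itself, then $\mX$ obeys Wigner's theorem while \eqref{crit} fails, because $\mS=\mD^2\otimes\mI$.

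\item \emph{The analogy with quasi-random graphs is exact for spin systems.} Let $\mV_1,\dots,\mV_r$ be Hermitian involutions with $\mV_i\mV_j=\epsilon_{ij}\mV_j\mV_i$ and $\epsilon_{ij}=\pm1$. For $\mX=r^{-1/2}\sum_ig_i\mV_i$ we have $\mS=\mI$ and
$$\kappa(\mX)=\frac1{r^4}\sum_{i,j,k,l}\epsilon_{ij}\epsilon_{jk}\epsilon_{kl}\epsilon_{li}.$$
So \eqref{free} holds if and only if the anticommutation graph is quasi-random of density $\frac12$ in the sense of \cite{CGW}. Independent random signs go back to Speicher \cite{Speicher}. If the $\mV_i$ are distinct Pauli strings of order $n$, then $v(\mX)^2=n/r$, which can be exponentially large in $r$.

\item \emph{There is a criterion also when $\mS$ is far from $\mI$, but it has infinitely many conditions.} The comparison is then with the free model $\sum_i\mA_i\otimes\mathbf s_i$ of \cite{BBvH}, whose copies have the mixed moments obtained by keeping only the non-crossing terms in \eqref{wick}. For a non-crossing pairing $\rho$, possibly empty, let $\mZ_\rho$ have the blocks $\mA_j(E\mX_\rho)\mA_i$. Delete short pairs from a crossing $\pi$ for as long as possible, and apply \eqref{dich}. This finds two crossing pairs of $\pi$ whose middle points are separated only by some non-crossing $\rho$. The proof of Lemma \ref{L2} then gives $|t(\pi)|\leq K\|\mZ_\rho\|_4$. Moreover, $\|\mZ_\rho\|_4^4$ is itself the weight of a crossing pairing, namely $\pi_8$ with $\rho$ and its mirror image each inserted twice. So, for a bounded sequence, the expected mixed moments of independent copies differ by $o(1)$ from those of the free model if and only if $\|\mZ_\rho\|_4\to0$ for every $\rho$.
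\end{enumerate}

\end{document}
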